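# The Limits of Privacy Amplification by Batching in Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally private experts algorithm can amplify privacy by reading its noisy reports only through sums over consecutive batches. RW-AdaBatch (Jacobsen and Fawaz, 2025) does this at almost no cost in regret, but some of its batches contain a single report. We determine how large *every* batch can be. With $n$ experts, $T$ rounds, local noise scale $\eta$ and batches of size at least $D$, the minimax regret against an oblivious adversary is, up to absolute constants,
$$\min\Big\{T,\ (1+\eta)\sqrt{T\log n}+T^{1/4}(D\log n)^{3/4}\Big\}.$$
Batches of order $T^{1/3}$ are therefore free, and larger ones are not. Our algorithm, BurstBatch, keeps the regret guarantee of RW-AdaBatch while the Gaussian privacy parameter of everything it reads falls like $T^{-1/6}$. No adaptive batching rule does better. We also show that algorithms which hold their prediction fixed during a batch, as RW-AdaBatch does, can guarantee only logarithmic batch sizes.

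## 1 Introduction

Organizations that forecast from sensitive records often receive them as totals over many reports. Larger groups protect each report better, but they leave the forecaster with older and coarser information. Prediction with expert advice (Cesa-Bianchi and Lugosi, 2006) lets us price this exchange. In each of $T$ rounds a learner weights $n$ experts and collects the weighted gain. Its regret is the amount by which it trails the best expert.

Jacobsen and Fawaz (2025) study this game when each gain vector is reported with Gaussian noise, giving local Gaussian differential privacy (GDP) with parameter $\mu$. Their RW-AdaBatch algorithm groups reports into batches whose lengths depend on the past. A report in a batch of size $B$ is hidden by the noise of the whole batch, and its privacy parameter becomes $\mu/\sqrt B$. This protection covers the batch sums themselves. If an aggregator computes the sums, it holds even against the learner.

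RW-AdaBatch uses long batches only when its prediction is unlikely to change. When two experts are nearly tied, it returns to batches of size one. Since GDP is governed by the smallest possible batch, the GDP parameter of its batch sums remains $\mu$. Batching on a fixed grid avoids small batches, but a grid of width $D$ forces regret $\Omega(\sqrt{TD})$. We ask whether small batches are necessary for low regret.

**Contribution 1: Large Batches at No Cost.** We give an algorithm, BurstBatch, whose batches all have size of order $(1+\eta)^{4/3}(T/\log n)^{1/3}$. For any fixed $\alpha>0$, its regret is within a factor $1+\alpha$ of the bound for the unbatched algorithm RW-FTPL (Theorem 2 and Corollary 1). It places its batch boundaries at random and makes a brief, large bet on the latest trend after each one. In expectation these bets repay the cost of stale information.

**Contribution 2: Limits of Batching.** We prove a lower bound that matches in all four parameters (Theorems 1 and 3). It allows adaptive batch lengths and occasional small batches. Its batching term holds even if the learner sees each batch's exact gain vectors in shuffled order. A second lower bound shows that changing the prediction inside a batch is essential. Without it, the regret is $\tilde\Omega(\sqrt{TD})$ however the boundaries are chosen (Theorem 4).

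## 2 Background and Related Work

### 2.1 Related Work

The closest work is Jacobsen and Fawaz (2025), which builds on the RW-FTPL algorithm of Devroye et al. (2013). We take from it the noise model, adaptive batching, and the accounting of privacy through the size of the containing batch. It gives no lower bound for batching. Without batching, the order $\eta\sqrt{T\log n}$ is known to be optimal (Bhatt and Kostina, 2025). Amplification by anonymity is due to Erlingsson et al. (2019), among others, and Tenenbaum et al. (2021) apply it to batches in stochastic bandits.

A trusted learner that reads individual gains can make its predictions private more cheaply (Agarwal and Singh, 2017). Asi et al. (2026) obtain regret $\tilde O(\sqrt T+1/\varepsilon)$ in that setting. Those guarantees do not protect the data from the learner.

The rate $\sqrt{TD}$ is familiar from delayed feedback (Weinberger and Ordentlich, 2002) and mini-batching (Arora et al., 2012). Qiao and Wu (2026) study adversarial batching. Asi et al. (2024, Section 3) state that holding a lazy algorithm's action on a fixed grid adds only $O(T\lambda^2D^2)$ regret at learning rate $\lambda$. We do not use that statement, and could not reconcile it with the fixed-grid example in Section 3. Taken at face value, it would allow $D\approx T^{1/4}$.

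Several of our ingredients have precedents. Random update times appear in Cesa-Bianchi et al. (2018), and simulated future noise is the random playout of Rakhlin et al. (2012). Extrapolating a trend and absorbing errors in Bregman terms are familiar from optimistic methods (Rakhlin and Sridharan, 2013). Our comparison of fresh and stale predictions is a relative of the variance ratio of Lo and MacKinlay (1988). Theorem 4 balances the positive autocorrelation caused by averaging a random walk (Working, 1960) against the negative autocorrelation caused by additive noise (Roll, 1984).

### 2.2 Preliminaries

**Table 1.** Guarantees at regret $O(\eta\sqrt{T\log n})$, for $\eta\ge\sqrt2$ and large $T$. Constants are omitted.

| Algorithm | Smallest batch | GDP parameter of the batch sums |
|---|---|---|
| RW-FTPL, RW-AdaBatch | $1$ | $\mu$ |
| Hedge on a fixed grid | $\eta^2$ | $\mu/\eta$ |
| **Any holding learner** | $\le\eta^2\log(nT)$ | $\ge\mu/(\eta\sqrt{\log(nT)})$ |
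| **BurstBatch** | $\eta^{4/3}(T/\log n)^{1/3}$ | $\mu\,\eta^{-2/3}(\log n/T)^{1/6}$ |
| **Any batching learner** | $\le\eta^{4/3}(T/\log n)^{1/3}$ | $\ge\mu\,\eta^{-2/3}(\log n/T)^{1/6}$ |

Throughout, $n\ge2$, and $c,C$ denote positive absolute constants that may change between occurrences. An input is a sequence $g_1,\dots,g_T\in[0,1]^n$ fixed in advance. We put $g_t=0$ for all other integers $t$ and write $G_s=\sum_{t\le s}g_t$. The reports are $\tilde g_t=g_t+z_t$, with independent $z_t\sim\mathcal N(0,\eta^2I_n)$. The *regret* of a learner that plays probability vectors $x_t$ is the supremum over inputs of $\max_iG_{T,i}-\mathbb E\sum_t\langle x_t,g_t\rangle$.

A *batching learner* chooses *cuts* $0=s_0<s_1<\cdots$. At cut $s_j$ it uses its random seed and past feedback to choose $s_{j+1}$ and its predictions for the batch $(s_j,s_{j+1}]$. If $s_{j+1}\le T$, the batch is *opened* after round $s_{j+1}$, and the learner receives the sum of its reports. It receives nothing else. Let $B_t$ be the size of the batch containing round $t$, with $B_t=\infty$ if that batch is never opened. The learner is *holding* if its prediction is constant on each batch.

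The learner's *view* consists of its seed and all opened sums, and it determines the predictions. Two inputs are adjacent if they differ in one round by at most $\Delta$ in Euclidean norm, where $0<\Delta\le\sqrt n$. The view is $(\varepsilon,\delta)$-DP if its laws $P,P'$ on adjacent inputs satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is $\nu$-GDP if and only if it is $(\varepsilon,\delta_\nu(\varepsilon))$-DP for every $\varepsilon\ge0$ (Dong et al., 2022), where
$$\delta_\nu(\varepsilon)=\Phi\Big(\frac\nu2-\frac\varepsilon\nu\Big)-e^\varepsilon\Phi\Big(-\frac\nu2-\frac\varepsilon\nu\Big)=\int_0^\nu\varphi\Big(\frac\varepsilon y-\frac y2\Big)dy.\tag{1}$$
Here $\Phi$ and $\varphi$ are the standard normal distribution function and density. The second equality follows by differentiating in $\nu$. Privacy statements assume $\eta>0$, so that each report is $\mu$-GDP with $\mu=\Delta/\eta$. Finally, set
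$$\sigma=\sqrt{\eta^2+4},\qquad R_0=\sigma\sqrt{2T\log n},\qquad D_*=\sigma^{4/3}\Big(\frac T{\log n}\Big)^{1/3},\qquad \nu_*=\frac\mu{\sqrt{D_*}}.$$
The quantity $R_0$ is below the bound $(\eta+2/\eta)\sqrt{2T\log n}$ that Jacobsen and Fawaz give for RW-FTPL.

## 3 Prediction with Expert Advice from Batch Sums

Suppose first that the cuts are the multiples of $D$. The adversary can toss one coin per batch to decide which of two experts gains throughout that batch. The learner cannot predict the coins, so its regret is $\Omega(\sqrt{TD})$. This example requires the adversary to know the cuts. Our main result gives the price of batching when it does not. Full proofs are in the appendix.

**Theorem 1.** *For all integers $T,D\ge1$, $n\ge2$ and all $\eta\ge0$, the minimax regret of batching learners whose opened batches all have size at least $D$ is*
$$\Theta\Big(\min\Big\{T,\ \sigma\sqrt{T\log n}+T^{1/4}(D\log n)^{3/4}\Big\}\Big).$$

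### 3.1 Large Batches at No Cost: BurstBatch

Let $p(a)_i=e^{\lambda a_i}/\sum_je^{\lambda a_j}$ be the Hedge distribution. Write $[y]_b$ for $y$ clipped to $[-b,b]$, and define the *slices*
$$\kappa_u(y)=[y]_{(u+1)/4}-[y]_{u/4},\qquad u=0,1,2,\dots$$
Each slice is odd, nondecreasing, bounded by $1/4$ in absolute value, and zero when $|y|\le u/4$. The slices sum to $y$. Scalar operations act coordinatewise on vectors. For a probability vector $p$, define the linear map
$$(J_py)_i=p_i\big(y_i-\langle p,y\rangle\big).$$
If $\|y\|_\infty\le1/2$, then $p+J_py$ is a probability vector. Hence the predictions below are valid.

> **Algorithm 1: BurstBatch**
>
> **Require:** batch size $D$, rate $\lambda$, noise scale $\eta$, horizon $T$.
>
> 1. Draw $(L,\tau)$ uniformly from the integer pairs with $D\le L<2D$ and $0\le\tau<L$. Use the cuts $s_j=D+\tau+(j-1)L$ for $j\ge1$.
> 2. Draw independent $\zeta_1,\dots,\zeta_T\sim\mathcal N(0,\eta^2I_n)$. At each cut $s$, form $A_s=\sum_{1\le t\le s}\tilde g_t+\sum_{s<t\le T}\zeta_t$.
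> 3. Play the uniform distribution through round $s_2$.
> 4. At each cut $s\ge s_2$, set $p=p(A_s)$ and $\hat r=[\,1-p(A_{s-L})/p\,]_{1/64}$. For $u=0,\dots,L-1$, play
> $$x_{s+u+1}=p+J_p\Big(\kappa_u\big(16(L-D+1)\hat r\big)-16\cdot\mathbf 1\{u<2D-L\}\,\hat r\Big).$$

#### 3.1.1 Utility Analysis

**Theorem 2.** *If $\lambda D\le1/400$, the regret of BurstBatch is at most*
$$\frac{\log n}\lambda+\frac{\lambda\sigma^2T}2+C\Big(D+\lambda^3D^3T+\lambda^2\eta D^{3/2}T+\lambda^2\eta^2DT\Big).$$

Following Hedge with a random lag loses an amount measured by the relative entropy between fresh and stale Hedge distributions. A bet on the fresh distribution against the stale one earns this amount back. The learner has a fresh distribution only at a cut. But the adversary cannot locate the cuts, so a bet of size about $D$ at each cut has the same expected effect as a unit bet in every round.

This is the *burst* in step 4. Apart from clipping, its direction is $J_p\hat r=p(A_s)-p(A_{s-L})$. The small opposite bet in step 4 is chosen so that the terms involving $A_{s-L}$ cancel exactly after averaging over $L$.

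A burst made in one round is guaranteed to stay in the simplex only when $\lambda D^2\lesssim1$, which means $D\lesssim T^{1/4}$ at the usual rate. To go further, we spread each coordinate over a number of rounds proportional to its size. The resulting error is linear in the distance between the two Hedge distributions, while the profit is quadratic in it. The net loss is $O(\lambda^3D^3)$ per round.

#### 3.1.2 Privacy Analysis

The Gaussian mixture used by Jacobsen and Fawaz describes the privacy of the view exactly, so it also gives converses. Write $\mu_t=\mu/\sqrt{B_t}$.

**Lemma 1.** *The view of a batching learner is $\nu$-GDP if and only if $\mu_t\le\nu$ almost surely for every input and round. If $\mu\le1$ and the view is $(\varepsilon,\delta)$-DP, then $\mathbb E\mu_t^3\le8\varepsilon^3+9\delta$ for every input and round.*

**Corollary 1.** *Let $0<\alpha\le1$, and let $T$ be large enough that $R_0\le\alpha T$ and $D=\lfloor c\,\alpha^{2/3}D_*\rfloor\ge1$. With $\lambda=\sigma^{-1}\sqrt{2\log n/T}$, BurstBatch has regret at most $(1+\alpha)R_0$, and its view is $C\alpha^{-1/3}\nu_*$-GDP.*

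The guarantee covers every report, including the first, on every input. The local guarantee remains $\mu$-GDP.

### 3.2 Limits of Batching: Two Lower Bounds

#### 3.2.1 Utility Analysis

Our first bound needs batches to be large only on average.

**Theorem 3.** *Let $D\ge1$ be real. If a batching learner satisfies $\frac1T\sum_t\mathbb EB_t^{-3/2}\le D^{-3/2}$ on every input, its regret is at least*
$$c\min\Big\{T,\ \sqrt{T\log n}+T^{1/4}(D\log n)^{3/4}\Big\}.$$
*This remains true if each opened batch reveals the multiset of its exact gain vectors.*

The adversary uses independent trends lasting $w\ll D$ rounds, which put the best expert ahead by about $\sqrt{Tw\log n}$. At a cut the learner can exploit only the trend in progress. That trend is masked by about $D/w$ others in the same batch, so each cut is worth $O(w\sqrt{w/D})$. Balancing the two quantities gives $w\approx D^{3/2}\sqrt{\log n/T}$.

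Random cuts alone do not explain the improvement over a fixed grid.

**Theorem 4.** *Let $D$ be an integer with $2\le D\le cT/\log(nT)$. A holding learner whose opened batches all have size at least $D$ has regret at least $c\sqrt{TD\log n/\log(nT)}$.*

The proof constructs a process whose steps have variance $O(1/D)$, yet which looks exactly like standard Brownian motion at any set of times at least $D$ apart.

#### 3.2.2 Privacy Analysis

**Corollary 2.** *Let $T\ge C\sigma^2\log^2(nT)$, and consider any batching learner with regret at most $2R_0$.*

1. *If its view is $\nu$-GDP, then $\nu\ge c\nu_*$.*
2. *If $\mu\le1$ and its view is $(\varepsilon,\delta)$-DP, then $\varepsilon^3+\delta\ge c\nu_*^3$.*
3. *If it is holding and its view is $\nu$-GDP, then $\nu\ge c\mu/(\sigma\sqrt{\log(nT)})$.*

To see this, note that $T^{1/4}(D_*\log n)^{3/4}=R_0/\sqrt2$. For $D$ a large constant times $D_*$, the bound in Theorem 3 exceeds $2R_0$. Its hypothesis must therefore fail, so $\mathbb E\mu_t^3\ge c\nu_*^3$ for some input and round. Lemma 1 gives the first two claims. The third follows in the same way from Theorem 4, with $D$ a large constant times $\sigma^2\log(nT)$.

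**Conclusion.** For fixed $n$ and $\eta$, adaptive batching can improve the GDP parameter by a factor of order $T^{1/6}$ at essentially no cost in regret, and by no larger order. Any polynomial improvement requires predictions that change within a batch.

## A Appendix

### A.1 Limitations and Future Work

BurstBatch runs in time $O(nT)$, but it needs the horizon and is not designed to switch rarely. Its constants are large, and we report no experiments. RW-AdaBatch can choose batches much longer than $D_*$, especially on easy data, so it may protect better at moderate false positive rates.

Our privacy lower bounds concern the batch sums. The predictions alone may reveal less. We leave open whether the factor $\log(nT)$ in Theorem 4 is necessary.

### A.2 Proof of Theorem 2

We may assume $T>5D$. Sums over $L$ range over $D,\dots,2D-1$. Let $Z=\sum_LL$ be the number of pairs $(L,\tau)$, so that $Z\ge D^2\ge\sum_{v=1}^Dv$.

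**Step 1: the expected prediction.** For fixed $L\le s\le T$, the noise vectors $A_s-G_s$ and $A_{s-L}-G_{s-L}$ share all but $L$ of their $T$ summands. Their joint law is therefore that of
$$\xi=\xi_0+\xi_1,\qquad \xi'=\xi_0+\xi_2,$$
where $\xi_0,\xi_1,\xi_2$ are independent centered Gaussians with covariances $\eta^2(T-L)I$, $\eta^2LI$ and $\eta^2LI$. This law does not depend on $s$. Both marginals are $\mathcal N(0,\eta^2TI)$, whatever the value of $L$.

Given $L,\xi,\xi'$, define for every integer $s$
$$p_s=p(G_s+\xi),\quad q_s=p(G_s+\xi'),\quad r_s=1-\frac{q_{s-L}}{p_s},\quad \hat r_s=[r_s]_{1/64},\quad y_s=16(L-D+1)\hat r_s.$$
We will use three elementary facts:

- $J_{p_s}r_s=p_s-q_{s-L}$.
- $\|J_pv\|_1\le2\langle p,|v|\rangle$ for every vector $v$.
- Each coordinate of $\log p_s$ and $\log q_s$ changes by at most $\lambda$ when $s$ changes by one.

Fix $5D\le t<T$, and let $t-u$ be the last cut at or before $t$. This cut is at least $s_2$. The pair $(L,u)$ is uniform over its $Z$ possible values and independent of the noise. By linearity of expectation,
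$$\mathbb Ex_{t+1}=\frac1Z\sum_L\mathbb E\Big[\sum_{u<L}p_{t-u}+\sum_{u<L}J_{p_{t-u}}\kappa_u(y_{t-u})-16\sum_{u<2D-L}J_{p_{t-u}}\hat r_{t-u}\Big].\tag{2}$$
All sums over $u$ start at zero.

**Step 2: reassembling the burst.** We claim that, for every $L,\xi,\xi'$,
$$\Big\|\sum_{u<L}J_{p_{t-u}}\kappa_u(y_{t-u})-J_{p_t}y_t\Big\|_1\le C\lambda D^2\,\|p_t-q_{t-L}\|_1.\tag{3}$$
The map $a\mapsto[1-e^a]_{1/64}$ is $\frac{65}{64}$-Lipschitz. Thus each coordinate of $\hat r_s$ is $3\lambda$-Lipschitz in $s$, and each coordinate of $y_s$ is $\theta$-Lipschitz with $\theta=48\lambda D\le1/8$.

Fix a coordinate $i$, and put $y=y_{t,i}$ and $h=8\theta|y|$. If $u\ge8|y|$, then both $|y|$ and $|y_{t-u,i}|$ are at most $u/4$, so $\kappa_u$ vanishes at both points. If $u<8|y|$, then $|y_{t-u,i}-y|\le h$. Since the slices are nondecreasing,
$$\sum_{u<L}\big|\kappa_u(y_{t-u,i})-\kappa_u(y)\big|\le\sum_{u\ge0}\big(\kappa_u(y+h)-\kappa_u(y-h)\big)=16\theta|y|.$$
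In particular, $\sum_{u<L}|\kappa_u(y_{t-u,i})|\le3|y|$.

For $u<L$ we have $|p_{t-u}-p_t|\le3\lambda D\,p_t$ coordinatewise. Expanding the definition of $J$ gives
$$\|(J_{p_{t-u}}-J_{p_t})v\|_1\le9\lambda D\langle p_t,|v|\rangle.$$
Also $\|y_t\|_\infty\le D/4$, so $\sum_{u<L}\kappa_u(y_t)=y_t$. The vector in (3) therefore equals
$$\sum_{u<L}(J_{p_{t-u}}-J_{p_t})\kappa_u(y_{t-u})+J_{p_t}\sum_{u<L}\big(\kappa_u(y_{t-u})-\kappa_u(y_t)\big).$$
Its norm is at most $(27\lambda D+32\theta)\langle p_t,|y_t|\rangle$. Since $\langle p_t,|y_t|\rangle\le16D\|p_t-q_{t-L}\|_1$, this proves (3).

**Step 3: noise and clipping.** Let $o=p(G_s+\xi_0)$. By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(o\|p_s)=\mathbb E\big[\log\langle o,e^{\lambda\xi_1}\rangle-\lambda\langle o,\xi_1\rangle\big]\le\lambda^2\eta^2L/2,$$
and the same holds for $q_s$. Probability vectors satisfy $\|\sqrt a-\sqrt b\|_2^2\le\mathrm{KL}(a\|b)$ and $\|a-b\|_1\le2\|\sqrt a-\sqrt b\|_2$. Hence
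$$\mathbb E\|\sqrt{p_s}-\sqrt{q_s}\|_2^2\le4\lambda^2\eta^2D,\qquad \mathbb E\|p_s-q_s\|_1\le4\lambda\eta\sqrt D.\tag{4}$$

Suppose coordinate $i$ of $r_s$ is clipped. Then $|\log(q_{s-L,i}/p_{s,i})|>1/65$. Since $|\log(q_{s-L,i}/q_{s,i})|\le1/200$, it follows that $|\log(q_{s,i}/p_{s,i})|>1/100$. For such a coordinate,
$$p_{s,i}|r_{s,i}|\le2\max(p_{s,i},q_{s,i})\le C\big(\sqrt{p_{s,i}}-\sqrt{q_{s,i}}\big)^2.$$
Summing over clipped coordinates and using (4),
$$\mathbb E\big\|J_{p_s}\hat r_s-(p_s-q_{s-L})\big\|_1\le C\lambda^2\eta^2D.\tag{5}$$

**Step 4: cancellation.** Apply (3) and then (5) in (2). Up to the resulting errors, the bracket becomes
$$\sum_{u<L}p_{t-u}+16(L-D+1)(p_t-q_{t-L})-16\sum_{u<2D-L}(p_{t-u}-q_{t-u-L}).$$
For each $\ell\in\{D,\dots,2D-1\}$, exactly $\ell-D+1$ pairs $(L,u)$ in the last sum have $L+u=\ell$. Since $\mathbb Eq_s$ does not depend on $L$, all the $q$ terms cancel in expectation after summing over $L$.

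The remaining terms involve only $\xi\sim\mathcal N(0,\eta^2TI)$. Define
$$\bar x_t=\frac1Z\Big[\sum_L\sum_{u<L}p_{t-u}+16\sum_{v=1}^D\sum_{u<v}(p_t-p_{t-u})\Big].$$
Using (4) to replace $q_{t-L}$ by $p_{t-L}$ on the right of (3), we obtain, for $5D\le t<T$,
$$\|\mathbb Ex_{t+1}-\mathbb E\bar x_t\|_1\le\frac{C\lambda D^2}Z\sum_L\mathbb E\|p_t-p_{t-L}\|_1+C\lambda^2\eta D^{3/2}+C\lambda^2\eta^2D.\tag{6}$$

**Step 5: the gain of $\bar x$.** Fix $\xi$, and put
$$\Lambda(a)=\frac1\lambda\log\sum_ie^{\lambda a_i},\qquad \Gamma=\Lambda(G_T+\xi)-\Lambda(\xi),\qquad V(v)=\frac1\lambda\sum_{s\in\mathbb Z}\mathrm{KL}(p_s\|p_{s+v}).$$
The last sum has finitely many nonzero terms. We have $\lambda^{-1}\mathrm{KL}(p(a)\|p(b))=\Lambda(b)-\Lambda(a)-\langle p(a),b-a\rangle$, so telescoping gives
$$\sum_{t=0}^{T-1}\sum_{u<v}\langle p_{t-u},g_{t+1}\rangle=\sum_{s\in\mathbb Z}\langle p_s,G_{s+v}-G_s\rangle=v\Gamma-V(v).$$
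Consequently,
$$\sum_{t=0}^{T-1}\langle\bar x_t,g_{t+1}\rangle=\Gamma-\frac1Z\sum_LV(L)+\frac{16}Z\sum_{v=1}^D\big(V(v)-vV(1)\big).\tag{7}$$
Hoeffding's lemma gives $V(1)\le\lambda T/8$.

Next we compare long and short lags. By Taylor's theorem, $\mathrm{KL}(a\|b)=\sum_i(a_i-b_i)^2/(2m_i)$ for some $m_i$ between $a_i$ and $b_i$. Each coordinate of $p_s$ varies by a factor of at most $e^{2\lambda D}\le4/3$ over $L$ steps. Using $(a+b)^2\le2a^2+2b^2$, we get
$$V(L)\le\tfrac83\big(V(\lfloor L/2\rfloor)+V(\lceil L/2\rceil)\big).$$
As $L$ varies, each argument in $\{1,\dots,D\}$ occurs at most four times on the right, and $V(0)=0$. Hence $\sum_LV(L)\le\frac{32}3\sum_{v=1}^DV(v)$. Substituting in (7),
$$\sum_{t=0}^{T-1}\langle\bar x_t,g_{t+1}\rangle\ge\Gamma-2\lambda T+\frac1{2Z}\sum_LV(L).\tag{8}$$

**Step 6: the surplus pays for the error.** By the AM–GM and Pinsker inequalities,
$$C\lambda D^2\|p_t-p_{t-L}\|_1\le\frac{\|p_t-p_{t-L}\|_1^2}{4\lambda}+C^2\lambda^3D^4\le\frac{\mathrm{KL}(p_{t-L}\|p_t)}{2\lambda}+C^2\lambda^3D^4.$$
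The sum of (6) over $t$ is therefore at most
$$\frac1{2Z}\sum_L\mathbb EV(L)+CT\big(\lambda^3D^3+\lambda^2\eta D^{3/2}+\lambda^2\eta^2D\big).$$
The first term cancels against the expectation of the last term in (8). The indices $t<5D$ cost at most $CD$, because $\|\bar x_t\|_1\le33$. Finally, $\mathbb E\Lambda(G_T+\xi)\ge\max_iG_{T,i}$, and Jensen's inequality gives $\mathbb E\Lambda(\xi)\le(\log n)/\lambda+\lambda\eta^2T/2$. Since $\lambda\eta^2T/2+2\lambda T=\lambda\sigma^2T/2$, the theorem follows. ∎

### A.3 Proof of Lemma 1

Take two inputs that differ by a vector $v$ in round $t$. The batch containing $t$ is chosen before $g_t$ affects any feedback. So the view up to that choice has a law that does not depend on $g_t$.

Conditionally on this part of the view, the batch sum, if opened, is Gaussian with covariance $\eta^2B_tI$, and its two possible means differ by $v$. The rest of the view is generated by the same rule under both inputs. Therefore
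$$\sup_E\big(P(E)-e^\varepsilon P'(E)\big)=\mathbb E\,\delta_{\|v\|_2/(\eta\sqrt{B_t})}(\varepsilon).$$
We can choose the two values of $g_t$ at distance $\Delta$ without changing the law of $B_t$. Thus $(\varepsilon,\delta)$-DP is equivalent to $\mathbb E\delta_{\mu_t}(\varepsilon)\le\delta$ for every input and round.

By (1), $\delta_m(\varepsilon)$ increases in $m$, and $\log\delta_m(\varepsilon)\sim-\varepsilon^2/(2m^2)$ as $\varepsilon\to\infty$. So $\mu_t\le\nu$ implies $\nu$-GDP, while any atom of $\mu_t$ above $\nu$ violates it for large $\varepsilon$.

For the second claim, let $2\varepsilon\le m\le1$. The integrand in (1) is at least $\varphi(1)$ on $[m/2,m]$, so $\delta_m(\varepsilon)\ge m/9\ge m^3/9$. Hence $m^3\le8\varepsilon^3+9\delta_m(\varepsilon)$ for all $m\in[0,1]$. Set $m=\mu_t$ and take expectations. ∎

### A.4 Proof of Corollary 1

The first two terms in Theorem 2 sum to $R_0=\lambda\sigma^2T=2(\log n)/\lambda$. Put $\rho=\lambda D^{3/2}/\sigma$. The choice of $D$ gives $\rho\le\sqrt2\,c^{3/2}\alpha$. Together with $R_0\le\alpha T$, it also gives $\lambda D\le\sqrt2\,c\,\alpha$.

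After division by $R_0$, the four error terms in parentheses are at most $\lambda D$, $\rho^2$, $\rho$ and $\lambda D$, respectively. For small $c$, Theorem 2 applies and the total error is at most $\alpha R_0$. All opened batches have size at least $D$, so Lemma 1 gives $\mu/\sqrt D$-GDP. ∎

### A.5 Proof of Theorem 3

We give the learner the multisets, from which it can simulate the noisy sums.

**The input.** Let $k=\min(\lfloor\log_2n\rfloor,T)$. Let $w$ be an odd positive integer with $kw\le T$, and put $N=\lfloor T/(kw)\rfloor$. Divide the first $kNw$ rounds into $k$ phases, each containing $N$ blocks of $w$ rounds. Any remaining rounds have zero gains.

Independently for each block, draw a bias $U$ uniformly from $[0,1]$, and then independent bits $b_t\sim\mathrm{Bernoulli}(U)$ for its rounds. The number of ones in a block is uniform on $\{0,\dots,w\}$. Label the experts by strings in $\{0,1\}^k$, using every string at least once. In phase $h$, an expert gains 1 if the $h$th bit of its label equals $b_t$, and gains 0 otherwise. We measure total gains in excess of $kNw/2$.

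**The best expert.** Some expert matches the majority bit in every phase. Each centered block count is symmetric and has mean absolute value at least $w\,\mathbb E|U-\frac12|=w/4$. Independent uniform signs satisfy Khintchine's inequality $\mathbb E|\sum_{j\le N}\epsilon_j|\ge\sqrt{N/2}$. By Jensen's inequality, the expected excess of the best expert is at least
$$k\cdot\frac w4\sqrt{N/2}\ge\frac18\sqrt{Tkw}.$$

**The learner.** Its excess is $\sum_ta_t(b_t-\frac12)$, where $a_t\in[-1,1]$ is fixed at the preceding cut. Let $\mathcal H_j$ be its information at cut $s_j$. Let $\mathcal F_j\supseteq\mathcal H_j$ also contain the biases and bits of all blocks that begin by round $s_j$. Each cut is determined by the seed and earlier rounds. So, given $\mathcal F_j$, later blocks retain their original independent laws and contribute zero expected excess to the next batch.

Only the rest of the block containing round $s_j$ can contribute, and it has at most $w-1$ rounds. If $U_j$ is its bias, the learner's expected excess is at most
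$$(w-1)\,\mathbb E\sum_{j:\ 1\le s_j\le kNw}e_j,\qquad e_j=\big|\mathbb E[U_j-\tfrac12\mid\mathcal H_j]\big|\le\tfrac12.$$
At most $k-1$ of the batches $(s_{j-1},s_j]$ in this sum meet more than one phase. For any other batch, of size $B$, we claim that
$$\mathbb E[e_j\mid\mathcal F_{j-1}]\le3\sqrt{w/B}.\tag{9}$$

This is immediate if $B<4w$. Otherwise, condition on $\mathcal F_{j-1}$, which fixes the endpoints of the batch. The batch consists of fewer than $w$ known rounds, then $m\ge B/(2w)$ whole new blocks, then an initial part of the block containing $s_j$. Let $S$ count the ones in those $m$ blocks, and let $K\le w$ count the ones in the last part. Then $S$ is independent of $(U_j,K)$.

Within a phase the gain vector takes only two values, so the feedback is a function of $S+K$. For every function $\psi$ with $|\psi|\le1$,
$$\mathbb E\big[(U_j-\tfrac12)\psi(S+K)\big]=\mathbb E\big[(U_j-\tfrac12)(\psi(S+K)-\psi(S))\big]\le w\,d_{\mathrm{TV}}(S+1,S).$$
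The law of $S$ is a convolution of log-concave laws and is therefore unimodal. It follows that $d_{\mathrm{TV}}(S+1,S)=\max_y\mathbb P(S=y)$.

Put $\ell=(w+1)/2$. A uniform variable on $\{0,\dots,w\}$ is $\ell$ times a fair bit plus an independent uniform remainder in $\{0,\dots,\ell-1\}$. Conditioning on all but one of the $m$ remainders gives
$$\max_y\mathbb P(S=y)\le\frac1\ell\max_y\mathbb P\big(\mathrm{Bin}(m,\tfrac12)=y\big)\le\frac2{w\sqrt m}.$$
Taking $\psi$ to be the sign of $\mathbb E[U_j-\frac12\mid\mathcal H_j]$ proves (9).

The sum of $B^{-1/2}$ over opened batches equals $\sum_tB_t^{-3/2}$. Thus the regret is at least
$$\frac18\sqrt{Tkw}-(w-1)\Big(\frac k2+3\sqrt w\,TD^{-3/2}\Big).\tag{10}$$

**Choosing $w$.** Replace $D$ by $\min(D,T/k)$, which preserves the hypothesis. Let
$$w_0=\frac{D^{3/2}\sqrt{k/T}}{100}\le\frac T{100k},$$
and let $w$ be the largest odd integer not exceeding $\max(1,w_0)$. If $w=1$, the subtracted term in (10) is zero. Otherwise $w\le w_0$, and that term is at most $(\frac1{20}+\frac3{100})\sqrt{Tkw}$. In either case the regret is at least $\sqrt{Tkw}/25$. Since $w\ge\max(1,w_0/3)$ and $\sqrt{Tkw_0}=T^{1/4}(Dk)^{3/4}/10$, the theorem follows. ∎

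### A.6 Proof of Theorem 1

**Upper bound.** Regret never exceeds $T$, so assume $D\log n\le T$. Apply Theorem 2 with
$$\lambda=\frac1{400}\min\Big\{\frac1\sigma\sqrt{\frac{\log n}T},\ \Big(\frac{\log n}{D^3T}\Big)^{1/4}\Big\},$$
which satisfies $\lambda D\le1/400$. We have $D\le1/\lambda$, $\lambda^2\eta^2D\le\lambda\eta^2$ and $\lambda^2\eta D^{3/2}\le\lambda\eta^2+\lambda^3D^3$. The regret is thus $O((\log n)/\lambda+\lambda\sigma^2T+\lambda^3D^3T)$, which has the stated order.

**Lower bound.** By Theorem 3, it remains to prove the bound $c\min\{T,\eta\sqrt{T\log n}\}$ for $\eta>0$. We include the standard argument, which allows the learner to see every report.

Choose an expert $I$ uniformly. In every round give it gain $\gamma=\min\{1,\eta\sqrt{\log(1+n/16)/T}\}$, and give the others zero. Let $M_i$ be the likelihood ratio of the reports before round $t$ under $I=i$, relative to the all-zero input. Under the all-zero input, $\mathbb E_0(M_i-1)^2\le e^{T\gamma^2/\eta^2}-1\le n/16$. Therefore
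$$\mathbb Ex_{t,I}=\frac1n\mathbb E_0\sum_ix_{t,i}M_i\le\frac1n+\frac1n\Big(\sum_i\mathbb E_0(M_i-1)^2\Big)^{1/2}\le\frac34.$$
The regret is at least $\gamma T/4$, which suffices because $\log(1+n/16)\ge c\log n$. ∎

### A.7 Proof of Theorem 4

**The process.** Let $(W_t)_{t\in\mathbb Z}$ be a random walk with standard Gaussian steps. Let $(\omega_t)_{t\in\mathbb Z}$ be further independent standard Gaussians. For $j,j'$ independent and uniform on $\{0,\dots,D-1\}$, put $d=\mathbb E|j-j'|\le D/3$. Define
$$H_t=\frac1D\sum_{j=0}^{D-1}W_{t-j}+\sum_{j=1}^{D-1}a_j\omega_{t-j},\qquad a_j\propto\sin\frac{\pi j}D,\qquad\sum_ja_j^2=\frac d2.$$
Over a lag $u\ge D$, the increment of the first sum has variance $\mathbb E|u+j-j'|-\mathbb E|j-j'|=u-d$. The two values of the second sum are independent, so its increment has variance $d$. Thus
$$\mathrm{Var}(H_{t+u}-H_t)=u\qquad\text{for all }u\ge D.$$
These variances determine the covariances of increments between times that are pairwise at least $D$ apart. Since $H$ is Gaussian, its increments over consecutive intervals of lengths at least $D$ are independent.

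For a single step,
$$\mathrm{Var}(H_t-H_{t-1})=\frac1D+\Big(2-2\cos\frac\pi D\Big)\frac d2\le\frac3D.$$

**The input.** Take independent copies $H^1,\dots,H^n$, and set
$$g_{t,i}=\frac12+\gamma(H^i_t-H^i_{t-1}),\qquad\gamma^2=\frac D{72\log(nT)}.$$
For now we allow gains outside $[0,1]$, and we use this formula through round $T+D$. Each gain has variance at most $1/(24\log(nT))$. Over the first $T$ rounds, the best expert's expected gain exceeds $T/2$ by at least $c\gamma\sqrt{T\log n}$.

**The learner.** Force $s_{j+1}\ge s_j+D$ on every history. When the learner first chooses $s_{j+1}\ge T$, replace that cut by $\max(T,s_j+D)$ and hold the prediction until then. These changes do not affect its first $T$ predictions on valid inputs.

Fix possible values of the first $j+1$ cuts. The event that these cuts are chosen, and the prediction on batch $j+1$, depend only on the seed, the local noise and the increments of the $H^i$ over the first $j$ batches. They are independent of the increments over batch $j+1$. Summing over all possibilities, the learner's expected gain in excess of $1/2$ per round is zero.

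Removing the rounds after $T$ changes this excess by at most $D$, because $\mathbb E\max_i|g_{t,i}-\frac12|\le1$. So the realized regret $\mathcal R$ satisfies $\mathbb E\mathcal R\ge c\gamma\sqrt{T\log n}-D$.

**Restricting to valid inputs.** Let $F$ be the event that some gain in the first $T$ rounds lies outside $[0,1]$. A Gaussian tail bound gives $\mathbb P(F)\le2(nT)^{-2}$. Also $|\mathcal R|\le2\sum_{t\le T}\sum_i|g_{t,i}-\frac12|$, so $(\mathbb E\mathcal R^2)^{1/2}\le nT/2$. By Cauchy–Schwarz, $\mathbb E[|\mathcal R|\mathbf 1_F]\le1$. Hence
$$\mathbb E[\mathcal R\,\mathbf 1_{F^c}]\ge c\gamma\sqrt{T\log n}-D-1.$$
When $D$ is at most a small constant times $T/\log(nT)$, the right side is at least $c\sqrt{TD\log n/\log(nT)}$. The event $F$ depends only on the input, so some valid input has at least this expected regret. ∎
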